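\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Hierarchical Clustering: The Limits of Recursive Cuts\\ for Admissible Objective Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursively splitting a graph along $\phi$-approximate sparsest cuts gives an
$O(\phi)$-approximation for Dasgupta's hierarchical clustering cost.
\citet{CKMM} introduced the larger class of \emph{admissible} cost functions,
and stated that this guarantee extends to all of them that change by a bounded
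factor when the cluster size is tripled.

We show that it does not, and we determine the correct guarantee. For every
positive admissible cost function we give an explicit quantity
$\Lambda(n,\phi)$ such that the approximation ratio is $O(\Lambda(n,\phi))$ on
weighted graphs with at most $n$ vertices, and is $\Omega(\Lambda(n,\phi))$ for
some choice of $\phi$-approximate cuts on a graph with at most $2n$ vertices.
The constants are absolute. For exact cuts the lower bound needs only $n$
vertices and holds however ties are broken. The ratio is always
$O(\phi\log n)$, and it is $O(\phi)$ for polynomial and even exponential growth.
Slow growth is the obstacle: with exact cuts, the ratio is $\Theta(\log n)$ for
a cost that grows like the squared logarithm of the cluster size, and
$\Theta(\log n/\log\log n)$ for one that grows like its logarithm.

Reweighting the cuts does not help. For smooth admissible cost functions, the
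same lower bound holds, up to a constant depending on the function, for every
rule that minimizes the weight of a cut divided by some function of the sizes
of its sides. Finally, for dissimilarity inputs we determine the ratio of
average-linkage, up to absolute constants, for every positive admissible
objective.
\end{abstract}

\section{Introduction}

A hierarchical clustering of a similarity graph is a binary tree whose leaves
are the vertices. Each internal node splits a cluster into two parts $A$ and
$B$. \citet{Das16} proposed to charge $w(A,B)\cdot(|A|+|B|)$ for this split,
where $w(A,B)$ is the weight of the cut, and to look for the tree of least total
charge. He also proposed an algorithm: find a $\phi$-approximate sparsest cut
and recurse on both sides. He bounded its approximation ratio by
$O(\phi\log n)$. The logarithm was removed by \citet{CC17} and, independently,
by \citet{CKMM}.

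\citet{CKMM} also asked which charges $w(A,B)\cdot g(|A|,|B|)$ make sense. They
call $g$ \emph{admissible} if, on inputs generated by an ultrametric, the
optimal trees are exactly the trees of that ultrametric. Dasgupta's choice
$g(a,b)=a+b$ is admissible, and so are many functions that grow much faster or
much more slowly. The axiom gives no reason to prefer one of them. We would
therefore like to know whether recursive sparsest cut is a good algorithm for
the whole class.

\subsubsection*{How Much Does the Objective Function Matter?}

Remark~4.3 of \citet{CKMM}\footnote{All numbering refers to the arXiv version of
April 2017.} offers an answer. It states that the ratio for an admissible cost
function $f$ is $O(f_n\phi)$, where $f_n=\max_n f(n)/f(\lceil n/3\rceil)$. On
this view, slowly growing functions are harmless and only fast growth is a
concern. We find nearly the opposite. The stated bound is false for slowly
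growing functions, while steady exponential growth costs nothing. (The theorem
of \citet{CKMM} on Dasgupta's own function is not affected.)

To describe the correct bound, let $h(x)=g(x-1,1)$ be the price per unit weight
of removing one vertex from a cluster of size $x$, and let $h(1)=0$. Put
\begin{equation}\label{eq:HF}
H(x)=\sum_{y\le x}h(y),\qquad F(x)=\sum_{t=1}^{x-1}\frac{h(t+1)-h(t)}{\log(2t)} ,
\end{equation}
where $\log$ is to base $2$. For $2\le y\le n$, the \emph{plateau} at $y$ is the
range of sizes over which $h$ stays within twice $h(y)$. Its end and its
\emph{length} are
\begin{equation}\label{eq:P}
m_n(y)=\max\{m\le n: h(m)\le 2h(y)\},\qquad
P_n(y)=1+\ln\frac{H(m_n(y))}{H(y)} .
\end{equation}
The approximation ratio is governed by
\begin{equation}\label{eq:Lambda}
\Lambda(n,\phi)=\max_{2\le y\le n}\ \min\left\{\phi P_n(y),\ \
\phi\,\frac{h(y)}{F(y)},\ \ \frac{h(y)}{h(2)}\right\}.
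\end{equation}

Each term has a meaning. Along a plateau all scales have about the same price,
and the algorithm can be made to cut new edges at every scale while the optimum
pays only once; this gives the first term. The optimum must still cut those
edges somewhere. The third term says that it pays at least $h(2)$ per unit
weight for them. The second term says that a graph which misleads the algorithm
at many scales cannot be cheaply broken into very small pieces.

\subsection{Summary of Our Contributions}

Throughout, graphs are weighted and $g(1,1)>0$.

\begin{itemize}
\item \textbf{The ratio for every admissible function.} On at most $n$ vertices,
recursive $\phi$-approximate sparsest cut has ratio $O(\Lambda(n,\phi))$, which
is always $O(\phi\log n)$ (Theorem~\ref{thm:upper}). On some graph with at most
$2n$ vertices, some choice of $\phi$-approximate cuts has ratio
$\Omega(\Lambda(n,\phi))$ (Theorem~\ref{thm:lower}). The constants do not depend
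on $g$. When $\phi=1$, the graph has at most $n$ vertices and all choices are
bad.

\item \textbf{A lower bound for all cut rules.} One might try to adapt the
algorithm to $g$ by minimizing $w(A,B)/\psi(|A|,|B|)$ for a suitable $\psi$.
Edge expansion, minimum bisection and balanced cuts are of this form. If $g$ is
\emph{smooth} in the sense of \citet{CKMM}, every such rule has ratio
$\Omega(\Lambda(n,\phi))$, with a constant that depends only on $g$
(Theorem~\ref{thm:rules}). For these functions, sparsest cut is thus the best
rule of its kind up to a constant factor.

\item \textbf{Examples.} Table~\ref{tab} evaluates the ratio for explicit
admissible functions (Corollary~\ref{cor:examples}). The last three rows have
$f_n=O(1)$, so each refutes the remark above. In the last row, exact sparsest
cuts give asymptotically no better guarantee than an arbitrary tree.

\item \textbf{Dissimilarity inputs.} Here fast growth is the obstacle. A short
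argument shows that average-linkage has ratio $\Theta(nh(n)/H(n))$ for every
admissible objective. This is bounded exactly when the objective is smooth
(Theorem~\ref{thm:avg}).
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Order of $h(x)$ & Exact cuts & $\phi$-approximate cuts, $1\le\phi\le\log n$\\
\hline
$2^x/x$, or $x^p$ with $p>0$ & $1$ & $\phi$\\
$\log^p x$ with $p>1$ & $\log n$ & $\min\{\phi\log n,\ \log^p n\}$\\
$\log x$ & $\log n/\log\log n$ & $\min\{\phi\log n/\log\log n,\ \log n\}$\\
$\log^p x$ with $0<p<1$ & $\log^p n$ & $\log^p n$\\
\hline
\end{tabular}
\caption{Worst-case ratio of recursive sparsest cut, up to constants depending on $p$.}
\label{tab}
\end{table}

\subsection{Related Work}

The closest results are upper bounds. \citet{Das16} also considered
$g(a,b)=f(a+b)$ for increasing $f$, which is usually not admissible. For a
modified, balanced cut rule he obtained the ratio
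$O(\phi\log n\cdot\max_x f(x)/f(x/3))$. For the same costs, \citet{CC17} proved
that unmodified recursive sparsest cut has ratio
$O\big(\phi\max_x f(x)/(f(x/2)-f(x/4))\big)$. They noted that this is
$O(\phi\log n)$ for logarithmic $f$. Both bounds turn out to be tight for
$f(x)=\ln^2(1+x)$ and $\phi\le\log n$; see Remark~\ref{rem:sum}. Recently,
\citet{AT26} studied admissible polynomials of degree at most three and proved
an $O(\phi)$ bound for a family of them. For Dasgupta's function,
\citet{HBBPT21} showed that exact recursive sparsest cut is a
$2$-approximation on unweighted trees and need not be optimal there. We know of
no earlier superconstant lower bound for exact cuts under an admissible cost.

We borrow from \citet{CC17} the view of a tree as one partition per size
threshold, and the use of disjoint clusters at a given threshold.
Lemma~\ref{lem:one} adapts their charging step to admissible functions. The main
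new ingredients are Lemma~\ref{lem:all}, which controls all scales together, and
the graphs of Section~\ref{sec:lower}.

\paragraph{On graph partitioning more broadly.}
\citet{ST97} compared recursive bisection with optimal multiway partitioning. If
balance is relaxed, they bound the loss by the logarithm of the \emph{number} of
parts. Lemma~\ref{lem:all} gives a loss logarithmic in the \emph{size} of the
parts, which \citet{Lee17} achieved by linear programming. The good tree in our
lower bound cuts between regularly spaced layers, a device familiar from
\citet{Baker94}. For dissimilarity inputs, the monotonicity of average-linkage
that we use also underlies the analysis of \citet{CKMM}; tight examples for
$g(a,b)=a+b$ are due to \citet{CCN19}.

\section{Preliminaries}

\subsection{Notation}

A graph $G=(V,E,w)$ has nonnegative edge weights. A \emph{cluster tree} is a
rooted binary tree with leaf set $V$. We identify a node with the set of leaves
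below it and call that set a \emph{cluster}. The children of an internal node
$N$ are written $A$ and $B$, with $|A|\ge|B|$. The cost of a tree $T$ is
\[
\Gamma(T)=\sum_{N}w(A,B)\,g(|A|,|B|),
\]
and $\OPT$ is the least cost of a tree. The \emph{sparsity} of a cut $(A,B)$ is
$w(A,B)/(|A||B|)$, and $s(N)$ is the least sparsity of a cut of the induced
graph $G[N]$.

\begin{definition}[Cut Rule]
A \emph{cut rule} is a symmetric function $\psi(a,b)\ge0$ such that every
$x\ge2$ can be written as $a+b$ with $\psi(a,b)>0$. A cut $(A,B)$ is
\emph{allowed} if $\psi(|A|,|B|)>0$, and its \emph{score} is then
$w(A,B)/\psi(|A|,|B|)$. For $\phi\ge1$, a \emph{$\phi$-run} of $\psi$ is a
cluster tree in which every internal node $N$ is split by an allowed cut whose
score is at most $\phi$ times the least score in $G[N]$.
\end{definition}

The possible outputs of recursive $\phi$-approximate sparsest cut are the
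$\phi$-runs of $\psi(a,b)=ab$.

\subsection{Admissible Cost Functions}

We use admissibility only through Theorem~3.4 of \citet{CKMM}: $g$ is admissible
if and only if it is symmetric, is strictly increasing in each argument, and
gives the same cost $\kappa(x)$ to all trees on the unit clique with $x$
vertices. The last condition amounts to $\kappa(1)=0$ and
\begin{equation}\label{eq:kappa}
ab\,g(a,b)=\kappa(a+b)-\kappa(a)-\kappa(b).
\end{equation}
We include the normalization $g(1,1)>0$ in the word ``admissible''.

Let $\Delta_t=h(t+1)-h(t)>0$ for $t\ge1$. From \eqref{eq:HF} and
\eqref{eq:kappa},
\[
h(x)=\sum_{t<x}\Delta_t,\qquad H(x)=\sum_{t<x}\Delta_t\,(x-t),\qquad
\kappa(x)=\sum_{y\le x}(y-1)h(y).
\]
The ratio $F(x)/h(x)$ is a weighted average of the decreasing numbers
$1/\log(2t)$ over $t<x$. This gives the following.

\begin{fact}\label{fact:F}
For $x\ge 2$, the ratio $h(x)/F(x)$ is nondecreasing and lies in $[1,\log(2x)]$.
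Hence $F(m_n(y))\le2F(y)$ and $1\le\Lambda(n,\phi)\le\phi\log(2n)$.
\end{fact}

Up to a factor of two, $g$ is an average of values of $h$.

\begin{lemma}\label{lem:avg}
For $a\ge b$ let $\bar g(a,b)=\frac1b\sum_{j=1}^b h(a+j)$. Then
$\bar g(a,b)\le g(a,b)\le2\bar g(a,b)\le 2h(a+b)$.
\end{lemma}

\begin{proof}
By \eqref{eq:kappa},
$ab\,g(a,b)=\sum_{j=1}^b\big[(a+j-1)h(a+j)-(j-1)h(j)\big]$. Since
$0\le h(j)\le h(a+j)$ and $j\le a$, the $j$th term lies between $a\,h(a+j)$ and
$2a\,h(a+j)$.
\end{proof}

Following \citet[Definition~5.4]{CKMM}, $g$ is \emph{smooth} if
$\max_{a+b=x}g(a,b)=O(\kappa(x)/x^2)$. This maximum lies in $[h(x),2h(x)]$.
Moreover
\begin{equation}\label{eq:cheb}
xH(x)/2\le\kappa(x)\le xH(x),
\end{equation}
where the left inequality is Chebyshev's sum inequality. So $g$ is smooth if and
only if $H(x)=\Omega(xh(x))$.

\section{Recursive Sparsest Cut: The Upper Bound}\label{sec:upper}

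\begin{theorem}\label{thm:upper}
Let $g$ be admissible, $n\ge2$ and $\phi\ge1$. On any graph with at most $n$
vertices, every $\phi$-run of sparsest cut has cost at most
$268\,\Lambda(n,\phi)\,\OPT$.
\end{theorem}

We first divide the cost among size thresholds. For $a\ge b$ and $t\ge1$, let
$\theta_t(a,b)$ be the fraction of the integers in $(a,a+b]$ that exceed $t$. It
equals $1$ if $a\ge t$, and $\max\{0,1-(t-a)/b\}$ otherwise. Thus it is
nondecreasing in $a$ and $b$ and nonincreasing in $t$. Also
$\bar g=\sum_t\Delta_t\theta_t$. For any tree $T$ define
\[
C_t(T)=\sum_N w(A,B)\,\theta_t(|A|,|B|).
\]

From now on $T$ is a $\phi$-run, $T^*$ is an optimal tree, and
$C^*_t=C_t(T^*)$. We spread the weight of each cut of $T$ evenly over the sizes
in $(|A|,|N|]$, and let
\[
\alpha(x)=\sum_{N\in T:\ |A|<x\le|N|}\frac{w(A,B)}{|B|}.
\]
By the definitions and Lemma~\ref{lem:avg},
\begin{equation}\label{eq:levels}
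C_t(T)=\sum_{x>t}\alpha(x),\qquad \Gamma(T)\le2\sum_{x=2}^n\alpha(x)h(x),\qquad
\sum_{t\ge1}\Delta_tC_t^*\le\OPT .
\end{equation}
The proof uses one estimate for a single size and one for all sizes above a
threshold.

\begin{lemma}\label{lem:one}
For all $1\le t<x$, we have $(x-t)\,\alpha(x)\le8\phi\,C_t^*$.
\end{lemma}

\begin{lemma}\label{lem:all}
For all $t\ge1$, we have $C_t(T)\le30\,\phi\log(2t)\,C^*_t$.
\end{lemma}

Summing Lemma~\ref{lem:one} over $x$ would give Lemma~\ref{lem:all} with
$\log n$ in place of $\log(2t)$. The improvement is responsible for the second
term of \eqref{eq:Lambda}. We derive the theorem first and prove the lemmas
afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\Lambda=\Lambda(n,\phi)$. Call a size $x\in[2,n]$ \emph{cheap} if
$h(x)\le2\Lambda\,(h(2)+F(x)/\phi)$, and \emph{expensive} otherwise.

The sum $\sum_x\alpha(x)$ is the total edge weight, so
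$h(2)\sum_x\alpha(x)\le\OPT$. By Lemma~\ref{lem:all} and \eqref{eq:levels},
\[
\sum_x\alpha(x)F(x)=\sum_t\frac{\Delta_t\,C_t(T)}{\log(2t)}\le30\phi\,\OPT .
\]
Hence the cheap sizes contribute at most $62\Lambda\,\OPT$ to
$\sum_x\alpha(x)h(x)$.

We charge the expensive sizes to thresholds. For $t<x$ let
\[
H_t(x)=\sum_{t'\le t}\Delta_{t'}(x-t')=H(t+1)+(x-t-1)\,h(t+1).
\]
An expensive size $x$ \emph{charges} $t<x$ if $H_t(x)\ge\frac23H(x)$. The
thresholds that $x$ does not charge form an initial segment, and they contribute
less than $\frac23H(x)$ to $H(x)=\sum_{t<x}\Delta_t(x-t)$. So, by
Lemma~\ref{lem:one},
\begin{equation}\label{eq:charge}
\alpha(x)h(x)\le\frac{3h(x)}{H(x)}\sum_{t:\ x\text{ charges }t}\Delta_t\,(x-t)\,\alpha(x)
\le\frac{24\phi\,h(x)}{H(x)}\sum_{t:\ x\text{ charges }t}\Delta_tC^*_t .
\end{equation}

\begin{claim}\label{cl:load}
For every $t$, the sum of $h(x)/H(x)$ over the sizes $x$ that charge $t$ is at
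most $3\Lambda/\phi$.
\end{claim}

By the claim, \eqref{eq:charge} and \eqref{eq:levels}, the expensive sizes
contribute at most $72\Lambda\,\OPT$. Therefore
$\Gamma(T)\le2(62+72)\Lambda\,\OPT$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:load}]
Suppose that $x$ is expensive and $2\le y\le x\le m_n(y)$. Then
$h(y)\ge h(x)/2>\Lambda(h(2)+F(y)/\phi)$. The second and third terms of
\eqref{eq:Lambda} at $y$ therefore exceed $\Lambda$, and so
\begin{equation}\label{eq:short}
P_n(y)\le\Lambda/\phi .
\end{equation}
We may assume that some expensive size $x$ charges $t$. Taking $y=x$ in
\eqref{eq:short} shows that $\Lambda/\phi\ge1$.

Now let $y=t+1$ and $m=m_n(y)$. We use $h(x)/H(x)\le1$ and, for $x\ge3$,
$h(x)/H(x)\le\ln(H(x)/H(x-1))$. The sizes in $[y,m]$ thus contribute at most
$P_n(y)$. If any of them is expensive, this is at most $\Lambda/\phi$ by
\eqref{eq:short}.

If $m<x\le n$, then $h>2h(y)$ on $(m,x]$, and so
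\[
H_t(x)\le H(m)+(x-m)h(y)\le\tfrac12\big(H(m)+H(x)\big).
\]
Such an $x$ can charge $t$ only if $H(x)\le3H(m)$. These sizes contribute at
most $\ln3\le2\Lambda/\phi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
We first show that for any vertex set $N$ with $|N|>t$, the edges inside $N$
contribute at least
\begin{equation}\label{eq:local}
s(N)\,(|N|-t)\,(t+1)/2
\end{equation}
to $C^*_t$. Restrict $T^*$ to the leaves in $N$. Since $\theta_t$ is monotone,
this does not increase the contribution of any edge. In the restricted tree,
walk down from the root along larger children. Let $X$ be the last cluster on
the walk with $|X|>t$, let $Y$ be its larger child, and let $Y'=X\setminus Y$.
Then $(t+1)/2\le|Y|\le t$.

Edges between $X$ and $N\setminus X$ have coefficient $1$. Edges between $Y$ and
$Y'$ have coefficient $\theta=(|X|-t)/|Y'|\in(0,1]$. The contribution is
therefore at least
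\begin{align*}
w(X,N\setminus X)+\theta\,w(Y,Y')
&\ge(1-\theta)\,w(X,N\setminus X)+\theta\,w(Y,N\setminus Y)\\
&\ge s(N)\,|Y|\,\big((1-\theta)|N\setminus X|+\theta|N\setminus Y|\big)
=s(N)\,|Y|\,(|N|-t).
\end{align*}
This proves \eqref{eq:local}.

The nodes $N$ of $T$ with $|A|<x\le|N|$ are the minimal clusters of size at
least $x$, so they are disjoint. Each satisfies
$w(A,B)/|B|\le\phi\,s(N)|A|\le\phi\,x\,s(N)$. Summing \eqref{eq:local} over them
gives
\[
C^*_t\ge\frac{(x-t)(t+1)}{2\phi x}\,\alpha(x).
\]
If $t+1\ge x/2$, this is the lemma with $4$ in place of $8$. Otherwise apply
that case to $t'=\lceil x/2\rceil-1\ge t$, and use $C^*_t\ge C^*_{t'}$ and
$x-t'\ge(x-t)/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:all}]
Nodes of $T$ with $|A|<4t$ have size less than $8t$. By Lemma~\ref{lem:one},
their contribution to $C_t(T)$ is at most
\begin{equation}\label{eq:small}
\sum_{t<x\le8t}\alpha(x)\le8\phi\,(1+\ln(7t))\,C^*_t .
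\end{equation}

For the other nodes, we round the cut of $T$ to a cut that respects $T^*$. Call
the maximal clusters of $T^*$ of size at most $2t$ \emph{pieces}. They partition
$V$. Let $Q_v$ be the piece containing $v$, and let $E^*$ be the set of edges
between different pieces. In $T^*$, such an edge is cut at a node whose larger
child has more than $t$ vertices. Hence $w(E^*)\le C_t^*$.

Fix a node $N$ of $T$ with $|A|\ge4t$. Form a random set $S\subseteq N$ as
follows. Independently for each piece $Q$ that meets $N$, put all of $Q\cap N$
into $S$ with probability $|Q\cap A|/|Q\cap N|$. Summing over ordered pairs of
distinct pieces,
\[
\mathbb E\big[|S||N\setminus S|\big]=\sum_{Q\ne Q'}|Q\cap A||Q'\cap B|
\ge|A||B|-2t|B|\ge\tfrac12|A||B| .
\]
We always have $w(S,N\setminus S)\ge s(N)|S||N\setminus S|$, and only edges of
$E^*$ can cross this cut. Let $p_N(u,v)$ be the probability that $S$ contains
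exactly one of $u$ and $v$. Then
\begin{equation}\label{eq:round}
w(A,B)\le\phi\,s(N)|A||B|\le2\phi\sum_{uv\in E^*,\ u,v\in N}w(u,v)\,p_N(u,v).
\end{equation}

Fix $uv\in E^*$. The nodes of $T$ containing both ends form a path from the
root. At the last of them we use $p_N(u,v)\le1$. At any other node $N$ of the
path, $u$ and $v$ lie in the same child $N'$. Regard $S$ as the new position of
$A$, and $N\setminus S$ as that of $B$. The two vertices are separated only if
one of them changes sides, and $u$ does so with probability
$1-|Q_u\cap N'|/|Q_u\cap N|$. Thus
\[
p_N(u,v)\le\ln\frac{|Q_u\cap N|}{|Q_u\cap N'|}+\ln\frac{|Q_v\cap N|}{|Q_v\cap N'|}.
\]
These bounds telescope along the path, so $\sum_Np_N(u,v)\le1+2\ln(2t)$.

By \eqref{eq:round}, the nodes with $|A|\ge4t$ contribute at most
$2\phi(1+2\ln(2t))\,C^*_t$. Adding \eqref{eq:small} gives at most
$\phi\,(21+9\log(2t))\,C_t^*\le30\phi\log(2t)\,C^*_t$.
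\end{proof}

\begin{remark}
Neither lemma uses the optimality of $T^*$. Take any partition into parts of
size at most $t$, and let $T^*$ have these parts as clusters.
Lemma~\ref{lem:all} shows that recursive sparsest cut, stopped at clusters of
size less than $2t$, removes at most $30\phi\log(2t)$ times the weight cut by
that partition. This holds for all $t$ at once.
\end{remark}

\section{Recursive Sparsest Cut: The Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $g$ be admissible, $n\ge2$ and $\phi\ge1$. There is a graph with at most
$2n$ vertices and $\OPT>0$ on which some $\phi$-run of sparsest cut has cost at
least $\Lambda(n,\phi)\,\OPT/2200$. If $\phi=1$, there is such a graph with at
most $n$ vertices on which every run has at least this cost.
\end{theorem}

The graph has $L$ layers of geometrically increasing size, each attached to the
previous two by one unit of weight. The algorithm strips off the layers from the
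outside and cuts all $L$ units inside a large cluster. A better tree cuts only
$O(L/\log(2t)+1)$ units in clusters of size more than $t$. Attaching each layer
to two earlier ones, rather than one, is what keeps the outermost vertices the
cheapest to remove.

\subsection{Layered Graphs}

Let $L=2^J$ with $J\ge1$. Let $n_0,n_1,\dots,n_L$ be positive integers with
\begin{equation}\label{eq:sizes}
3n_i\le n_{i+1}\le10n_i\qquad(1\le i<L),
\end{equation}
and let $M=n_0+\dots+n_L$. The \emph{layered graph} with these sizes and
parameter $\phi$ has vertex set $V_0\cup\dots\cup V_L$, with $|V_i|=n_i$. It has
three kinds of edges; the weights of parallel edges are added.

\begin{itemize}
\item \emph{Core edges.} The set $V_0$ contains a hub $z$. Every other vertex of
$V_0$ is joined to $z$ with weight $2/n_1$.

\item \emph{Strand edges.} For $i\ge1$, the vertices of $V_i$ are the intervals
$[k/n_i,(k+1)/n_i)$ with $0\le k<n_i$. For $\xi\in[0,1)$ let $v_i(\xi)$ be the
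vertex of $V_i$ containing $\xi$, and let $v_0(\xi)=v_{-1}(\xi)=z$. The
\emph{strand} of $\xi$ consists of the links $v_i(\xi)v_{i-1}(\xi)$ and
$v_i(\xi)v_{i-2}(\xi)$ for $1\le i\le L$, each of weight $1/2$. The edge weights
are the average of the strands over a uniform $\xi$.

\item \emph{Extra edges.} For $i\ge2$, the \emph{parent} of $v\in V_i$ is the
vertex of $V_{i-1}$ that contains the left endpoint of $v$. By \eqref{eq:sizes},
each vertex of $V_{i-1}$ has between $3$ and $10$ children. For even $i$, join
each vertex of $V_{i-1}$ to its leftmost child with weight $(\phi-1)/n_i$.
\end{itemize}

The strand edges have total weight $L$, and each vertex of $V_i$ with $i\ge 1$
has strand weight $1/n_i$ to earlier layers. The extra edges form a matching of
total weight between $(\phi-1)L/20$ and $(\phi-1)L/6$.

For $1\le i\le L$, an \emph{$i$-stage} is a set
$X=V_0\cup\dots\cup V_{i-1}\cup U$ with $\emptyset\ne U\subseteq V_i$. We call
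$U$ its \emph{rim}. A \emph{peeling tree} is a cluster tree that starts from the
whole vertex set and repeatedly splits off a nonempty subset of the current rim,
until $V_0$ remains.

\begin{lemma}\label{lem:stage}
Let $X$ be an $i$-stage with rim $U$.
\begin{enumerate}
\item Every $S\subseteq X\setminus\{z\}$ satisfies
$w(S,X\setminus S)\ge|S|/n_i$.
\item Every $S\subseteq U$ satisfies $w(S,X\setminus S)\le\phi|S|/n_i$.
\item Splitting off one vertex of $U$ is a $\phi$-approximate sparsest cut of
$G[X]$. If $\phi=1$, there are no other sparsest cuts.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:costs}
Every peeling tree has cost at least $\phi L\,h(n_0+1)/20$, whereas
\[
\OPT\le\frac{2H(n_0)}{n_1}+5h(M)+30L\,F(M)+\frac{\phi L\,h(2)}6 .
\]
\end{lemma}

We prove the two lemmas in Section~\ref{sec:lemmas}.

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $y$ attain the maximum $\Lambda$ in \eqref{eq:Lambda}. Put $m=m_n(y)$ and
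$r=\lceil H(y)/h(y)\rceil\le2H(y)/h(y)$. Let $\ell\ge0$ be the largest integer
with $y-1+r(3^\ell-1)/2\le m$. Then $m-y<r3^{\ell+1}/2$, and so
\[
H(m)\le H(y)+2h(y)(m-y)\le3^{\ell+2}H(y),\qquad\text{whence}\qquad
P_n(y)\le1+(\ell+2)\ln3 .
\]

\paragraph{Long plateau: $\ell\ge2$.}
Let $L$ be the largest power of two not exceeding $\ell$. Then
$P_n(y)\le1+(2L+1)\ln3\le4L$. Take the layered graph with $n_0=y-1$ and
$n_i=r3^{i-1}$. It has $M\le m\le n$ vertices. By Lemma~\ref{lem:stage}(3), some
$\phi$-run $T$ is a peeling tree, and if $\phi=1$ then every run is one.
Lemma~\ref{lem:costs} and Fact~\ref{fact:F} give
\[
\Gamma(T)\ge\frac{\phi L\,h(y)}{20},\qquad
\OPT\le12h(y)+60L\,F(y)+\frac{\phi L\,h(2)}{6}.
\]
Each of the three terms of \eqref{eq:Lambda} at $y$ is at least $\Lambda$.
Therefore
\[
\frac{\OPT}{\Gamma(T)}\le\frac{960}{\phi P_n(y)}+\frac{1200F(y)}{\phi h(y)}
+\frac{4h(2)}{h(y)}\le\frac{2200}{\Lambda}.
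\]

\paragraph{Short plateau: $\ell\le1$.}
Now $P_n(y)<5$, so $\Lambda<5\phi$. If $\phi=1$, a single edge proves the
theorem. Otherwise take $k=2y-1$ vertices $z,u_1,v_1,\dots,u_{y-1},v_{y-1}$. Join
$z$ to every other vertex with weight $1$, and join $u_i$ to $v_i$ with weight
$\phi-1$.

In a cluster of size $x$ that contains $z$, the edges at $z$ force every cut to
have sparsity at least $1/(x-1)$. Splitting off one vertex other than $z$ has
sparsity at most $\phi/(x-1)$. So removing $u_1,v_1,u_2,v_2,\dots$ in this order
is a $\phi$-run $T$, and
\[
\Gamma(T)\ge\phi\big(h(k)+h(k-2)+\dots+h(3)\big)\ge\phi H(k)/2 .
\]
Alternatively, split off the pairs $\{u_i,v_i\}$ one after another. In a cluster
of size $x$ this costs $2g(x-2,2)\le2(h(x-1)+h(x))$, by Lemma~\ref{lem:avg} for
$x\ge5$ and directly for $x=3$. Hence $\OPT\le2H(k)+\phi\,y\,h(2)$. Since
$H(k)\ge y\,h(y)$,
\[
\frac{\OPT}{\Gamma(T)}\le\frac4\phi+\frac{2h(2)}{h(y)}\le\frac{22}{\Lambda}.
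\]
This completes the proof.\qed

\subsection{Proofs of the Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
For the first part, it suffices to find a flow in $G[X]$, with the weights as
capacities, in which every vertex other than $z$ sends $1/n_i$ units to $z$.
Vertices of $V_0$ use their core edges.

Suppose first that $U=V_i$. In the strand of $\xi$, give $v_j(\xi)$ a supply of
$n_j/n_i$ for $1\le j\le i$. For each such $j$, send $1/2$ from $v_j(\xi)$ to
$v_{j-2}(\xi)$ and $f_j$ from $v_j(\xi)$ to $v_{j-1}(\xi)$, where
\[
f_i=\tfrac12,\qquad f_j=\frac{n_j+\dots+n_{i-1}}{n_i}\quad(j<i).
\]
By \eqref{eq:sizes}, $f_j\le1/2$, so the capacities are respected. The vertex
$v_i(\xi)$ sends out exactly its supply. The vertex $v_{i-1}(\xi)$, if $i\ge2$,
receives $1/2$ and sends $1/2+n_{i-1}/n_i$. For $1\le j\le i-2$, the vertex
$v_j(\xi)$ receives $1/2+f_{j+1}$ and sends $1/2+f_{j+1}+n_j/n_i$. So flow is
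conserved. After averaging over $\xi$, each vertex of $V_j$ has supply
$(1/n_j)(n_j/n_i)=1/n_i$, as required.

This flow never enters $V_i$. For a general rim $U$, decompose it into paths and
delete those that start in $V_i\setminus U$. The remaining paths lie in $G[X]$.

The second part holds because a vertex of $U$ has strand weight $1/n_i$ and
extra weight at most $(\phi-1)/n_i$ in $G[X]$.

For the third part, consider any cut of $G[X]$ and let $S$ be the side without
$z$. By the first part, its sparsity is at least
\[
\frac1{n_i(|X|-|S|)}\ge\frac1{n_i(|X|-1)} .
\]
A single vertex of $U$ is within a factor $\phi$ of the last bound. Equality
requires $S$ to be one vertex of weighted degree $1/n_i$. But a vertex of $V_j$
with $1\le j<i$ has degree at least $1/n_j>1/n_i$, and a vertex of
$V_0\setminus\{z\}$ has degree $2/n_1>1/n_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:costs}]
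There are no edges inside $V_i$ for $i\ge1$. A peeling tree therefore cuts every
strand edge and every extra edge at a split that has $V_0$ on one side. The price
per unit weight is at least $g(n_0,1)=h(n_0+1)$. These edges weigh at least
$L+(\phi-1)L/20\ge\phi L/20$, which proves the first statement.

\emph{A better tree.} For $0\le j\le J$, divide the layers $V_1,\dots,V_L$ into
$L/2^j$ \emph{bands} of $2^j$ consecutive layers. A \emph{$j$-block} is a vertex
in the first layer of a band together with its descendants in that band. It has
at most $\beta_j=(10^{2^j}-1)/9$ vertices. The $j$-blocks partition
$V\setminus V_0$ and refine the $(j+1)$-blocks, and each extra edge lies in a
$1$-block.

Hence there is a cluster tree $T^*$ whose clusters include $V_0$, all the
blocks, and the pair of ends of each extra edge. Inside $V_0$, let $T^*$ remove
the vertices other than $z$ one at a time. The core edges then cost
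$2H(n_0)/n_1$, and the extra edges cost at most $\phi L\,h(2)/6$.

\emph{Strand weight outside the blocks.} Fix $j$. Call $i\in[1,L]$ a
\emph{break} of $\xi$ if $v_i(\xi)$ and $v_{i-1}(\xi)$ are not in a common
$j$-block. A link of the strand that is not inside a $j$-block must pass over a
break. At most three links, of total weight $3/2$, pass over each break.

Consider the band that starts at layer $k$. The index $k$ is a break of every
$\xi$. Now let $i>k$ be in the band. The parent map preserves the order of
intervals, so the $n_k$ blocks of the band divide $V_{i-1}$ into $n_k$ groups of
consecutive intervals. The vertex $v_i(\xi)$ is in the same block as its parent.
So if $i$ is a break of $\xi$, then $\xi$ and the left endpoint of $v_i(\xi)$
belong to different groups. The interval $v_i(\xi)$ then contains one of the
$n_k-1$ boundaries between groups. The set of such $\xi$ has measure at most
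$n_k/n_i\le3^{k-i}$.

The expected number of breaks in a band is therefore at most $3/2$. It follows
that the strand weight not inside a $j$-block is at most $\frac94L/2^j$.

\emph{Cost of the strand edges.} Let $D_t$ be the strand weight that $T^*$ cuts
in clusters of size more than $t$. Let $j\le J$ be largest with $\beta_j\le t$;
it exists since $\beta_0=1$. Then $D_t\le\frac94L/2^j$. If $j=J$, this is $9/4$.
Otherwise $t<\beta_{j+1}$, so $\log(2t)<2^{j+1}\log10$ and
$D_t\le15L/\log(2t)$. By Lemma~\ref{lem:avg}, the strand edges cost at most
\[
2\sum_{t<M}\Delta_tD_t\le2\sum_{t<M}\Delta_t\Big(\frac94+\frac{15L}{\log(2t)}\Big)
\le5h(M)+30L\,F(M).\qedhere
\]
\end{proof}

\section{Beyond Sparsest Cut: A Lower Bound for Every Cut Rule}

A cut rule may prefer balanced splits, unbalanced splits, or different splits at
different sizes. We show that the layers can be fitted to any such preference.
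The rule may be chosen with knowledge of $g$, $n$ and $\phi$.

\begin{theorem}\label{thm:rules}
For every smooth admissible $g$ there is a constant $c>0$ with the following
property. For every cut rule $\psi$, every $n\ge2$ and every $\phi\ge1$, there
is a graph with at most $n$ vertices and $\OPT>0$ on which some $\phi$-run of
$\psi$ has cost at least $c\,\Lambda(n,\phi)\,\OPT$. If $\phi=1$, the graph can
be chosen so that this holds for every run.
\end{theorem}

\begin{proof}
All hidden constants in this proof depend only on $g$. By smoothness, there is
$\sigma\in(0,1)$ with $H(x)\ge\sigma xh(x)$ for all $x\ge2$. For
$x'=\lceil(1-\sigma/2)x\rceil$ we have $H(x)\le xh(x')+\sigma xh(x)/2$, and so
$h(x')\ge\sigma h(x)/2$. Iterating this a bounded number of times shows that
$h(\lfloor x/128\rfloor)=\Omega(h(x))$ for large $x$, and hence for all
$x\ge256$.

Let $y$ attain the maximum $\Lambda$ in \eqref{eq:Lambda}. If $y<256$, then
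$\Lambda\le h(y)/h(2)=O(1)$ and a single edge suffices. Otherwise put
$m=m_n(y)$ and $y'=\lfloor y/128\rfloor\ge2$. Let $L$ be the largest power of
two with $2\cdot8^Ly'\le m$. Then $L\ge2$ and $m<8^{2L}y$, so
\[
P_n(y)\le1+\ln\frac{2m}{\sigma y}=O(L).
\]

\emph{Choosing the layers.} For $x\ge2$, let $b(x)$ be an integer
$b\in[1,x/2]$ that maximizes $\psi(x-b,b)/b$. Consider the sequence that starts
at $m$ and moves from $x$ to $x-b(x)$ until it reaches $1$. Consecutive terms
differ by a factor of at most two.

Let $c_0$ be the smallest term that is at least $y'$. For $1\le i\le L$, let
$c_i$ be the smallest term that is at least $4c_{i-1}$. Then $c_0<2y'$ and
$c_i<8c_{i-1}$, and all these terms exist because $2\cdot8^Ly'\le m$. Put
$n_0=c_0$ and $n_i=c_i-c_{i-1}$. For $1\le i<L$ we have
$\frac34c_i\le n_i\le c_i$ and $3c_i\le n_{i+1}<7c_i$, so \eqref{eq:sizes}
holds. Take the layered graph with these sizes. It has $c_L\le m\le n$ vertices.

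\emph{The run.} Suppose that the current cluster is an $i$-stage whose size $x$
is a term of the sequence. This is true at the root. Let $b=b(x)$. Since
$c_{i-1}$ is a later term, $x-b\ge c_{i-1}$, and the rim has at least $b$
vertices. By Lemma~\ref{lem:stage}(2), splitting off $b$ of them has score at
most $\phi b/(n_i\psi(x-b,b))$. By Lemma~\ref{lem:stage}(1), an allowed cut
whose smaller side has $b'$ vertices has score at least
\[
\frac{b'}{n_i\,\psi(x-b',b')}\ge\frac{b}{n_i\,\psi(x-b,b)} .
\]
By induction, some $\phi$-run $T$ of $\psi$ is a peeling tree.

Since $n_1\ge3n_0$, we have $2H(n_0)/n_1\le h(m)\le2h(y)$. Lemma~\ref{lem:costs}
and Fact~\ref{fact:F} now give
\[
\Gamma(T)\ge\phi L\,h(y')/20=\Omega(\phi L\,h(y)),\qquad
\OPT=O\big(h(y)+L\,F(y)+\phi L\,h(2)\big).
\]
Together with $P_n(y)=O(L)$, this yields $\Gamma(T)=\Omega(\Lambda\,\OPT)$.

\emph{Removing ties.} Let $\phi=1$. Let
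$V=X_0\supset X_1\supset\dots\supset X_K=V_0$ be the clusters of the peeling,
and let $S_k=X_k\setminus X_{k+1}$. For each $k<K$, add weight
$\varepsilon^{K-k}$ to every pair inside $X_{k+1}$ and to every pair inside
$S_k$. The cut $(X_{k+1},S_k)$ gains weight only from indices below $k$, and so
gains at most $n^3\varepsilon^{K-k+1}$. Every other cut of $X_k$ gains at least
$\varepsilon^{K-k}$. For small enough $\varepsilon>0$, each planned cut is
therefore the unique optimum, and every run is a peeling tree. No cost has
decreased, and $\OPT$ has at most doubled once $\varepsilon$ is small.
\end{proof}

\section{The Ratio for Particular Objective Functions}

We first record a simple source of admissible functions.

\begin{lemma}\label{lem:q}
Let $q$ be positive and strictly increasing on $\{2,3,\dots\}$. Then
\[
g_q(a,b)=\frac1{ab}\sum_{i=1}^a\sum_{j=1}^bq(i+j)
\]
is admissible, and $h(x)$ is the mean of $q(2),\dots,q(x)$.
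\end{lemma}

\begin{proof}
The function is positive and symmetric. Increasing $a$ adds a row whose mean
exceeds that of every earlier row, so $g_q$ is strictly increasing. Let
$R(x)=\sum_{k=2}^xq(k)$ and $\kappa(x)=\sum_{y\le x}R(y)$. Then
$\kappa(a+b)-\kappa(a)-\kappa(b)=\sum_{j=1}^b(R(a+j)-R(j))=ab\,g_q(a,b)$, which
is \eqref{eq:kappa}.
\end{proof}

\begin{corollary}\label{cor:examples}
Fix $p>0$, let $q(x)$ be $2^x$, $x^p$ or $\log^px$, and let
$1\le\phi\le\log n$. For $g_q$, the worst ratio of a $\phi$-run of sparsest cut
on at most $n$ vertices has the order given in Table~\ref{tab}. For $q(x)=x^p$
and $q(x)=\log^px$, the same lower bounds hold for every cut rule.
\end{corollary}

\begin{proof}
If $q(x)=x^p$, then $h(x)=\Theta(x^p)$ and $m_n(y)=O(y)$. If $q(x)=2^x$, then
$h(x)=\Theta(2^x/x)$ and $m_n(y)\le y+O(1)$. In both cases $P_n(y)=O(1)$, so
$\Lambda=\Theta(\min\{\phi,h(n)\})=\Theta(\phi)$.

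If $q(x)=\log^px$, then $h(x)=(1+o(1))\log^px$ and $H(x)=\Theta(x\log^px)$.
Summation by parts gives
\[
F(x)=\frac{h(x)}{\log(2x)}+\sum_{t=2}^xh(t)\Big(\frac1{\log(2t-2)}-\frac1{\log(2t)}\Big)
=\Theta\Big(\log^{p-1}x+\sum_{t=2}^x\frac{\log^{p-2}t}{t}\Big).
\]
This is $\Theta(\log^{p-1}x)$ for $p>1$, $\Theta(\log\log x)$ for $p=1$, and
$\Theta(1)$ for $p<1$. By Fact~\ref{fact:F},
$\Lambda\le\min\{\phi h(n)/F(n),\,h(n)/h(2)\}$. For a matching bound, fix
$\gamma\in(0,1)$ with $\gamma^p>1/2$ and take $y=\lceil n^\gamma\rceil$. For
large $n$ we have $m_n(y)=n$ and $P_n(y)=\Theta(\log n)$, while $h(y)$ and
$F(y)$ have the orders of $h(n)$ and $F(n)$.

In every case $\Lambda(\lfloor n/2\rfloor,\phi)=\Theta(\Lambda(n,\phi))$, so
Theorems~\ref{thm:upper} and~\ref{thm:lower} give the table. The functions $g_q$
with $q(x)=x^p$ or $q(x)=\log^px$ are smooth, so Theorem~\ref{thm:rules} applies
to them.
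\end{proof}

For $q(x)=\log^px$, each of $h(x)$, $\max_{a+b=x}g_q(a,b)$ and $\kappa(x)$
changes by a bounded factor when $x$ is tripled. Remark~4.3 of \citet{CKMM} thus
fails whichever of these is taken as its function $f$. The next statement gives
the correct criterion for a bounded ratio.

\begin{corollary}
Let $g$ be admissible. If $h$ is bounded or $\sup_{n,y}P_n(y)<\infty$, then
recursive $\phi$-approximate sparsest cut has ratio $O(\phi)$. Otherwise its
ratio is unbounded, even with exact cuts and any tie-breaking rule.
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:upper}. Suppose that $h$ is
unbounded. For each fixed $y_0$ we have $F(y)\le F(y_0)+h(y)/\log(2y_0)$, and so
$h(y)/F(y)\to\infty$. Also, $\sup_nP_n(y)$ is finite for each fixed $y$. If the
plateau lengths are unbounded, they thus tend to infinity along a sequence of
pairs $(n,y)$ with $y\to\infty$. All three terms of \eqref{eq:Lambda} tend to
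infinity along this sequence, and Theorem~\ref{thm:lower} applies.
\end{proof}

\begin{remark}\label{rem:sum}
Let $g(a,b)=f(a+b)$, where $f$ is positive, strictly increasing and satisfies
$f(2x)=O(f(x))$. This $g$ need not be admissible. However, $h(x)=f(x)$ for
$x\ge2$, $H(x)=\Omega(xh(x))$, and Lemma~\ref{lem:avg} holds with a constant
depending on $f$ in place of $2$. The proofs of Theorems~\ref{thm:upper},
\ref{thm:lower} and~\ref{thm:rules} use nothing else about $g$ except symmetry
and monotonicity. So all three hold with constants depending on $f$.

For $f(x)=\ln(1+x)$, exact sparsest cuts therefore have ratio
$\Theta(\log n/\log\log n)$. For $f(x)=\ln^2(1+x)$ and $\phi\le\log n$, every
cut rule has ratio $\Omega(\phi\log n)$. This matches the upper bounds of
\citet{Das16} and \citet{CC17} for their respective rules.
\end{remark}

\section{Dissimilarity-Based Inputs: Average-Linkage}

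In this section weights are dissimilarities, $\Gamma$ is to be maximized, and
$\OPT$ is its maximum. Average-linkage starts from singletons and repeatedly
merges the two clusters $A,B$ of least \emph{density} $w(A,B)/(|A||B|)$.
Remark~6.7 of \citet{CKMM} bounds its ratio by the factor by which the objective
grows when the cluster size doubles. That factor can be exponential in $n$. The
true ratio is always $O(n)$.

\begin{theorem}\label{thm:avg}
Let $g$ be admissible and $n\ge2$. The supremum of $\OPT/\Gamma(T)$, over
$n$-vertex graphs of positive total weight and outputs $T$ of average-linkage,
lies between
\[
\frac{\lfloor n/2\rfloor\,h(n)}{2H(n)}\qquad\text{and}\qquad\frac{2(n-1)\,h(n)}{H(n)} .
\]
In particular, it is bounded in $n$ if and only if $g$ is smooth.
\end{theorem}

\begin{proof}
Let $w(N)$ be the total weight of the edges inside $N$. Let $\nu(1)=0$ and
$\nu(x)=\kappa(x)/\binom x2$ for $x\ge2$. This is the average of
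$h(2),\dots,h(x)$ with weights $1,\dots,x-1$, so it is nondecreasing. We show by
induction that the subtree of $T$ at $N$ has value at least $\nu(|N|)\,w(N)$.

Let $\rho$ be the density of the merge that forms $N$ from $A$ and $B$. The
densities of successive merges do not decrease, because each new density between
clusters is a convex combination of two old ones. Hence
$e_A=\rho\binom{|A|}2-w(A)$ and $e_B=\rho\binom{|B|}2-w(B)$ are nonnegative. By
\eqref{eq:kappa} and induction, the value of the subtree is at least
\[
\rho\,\kappa(|N|)-\nu(|A|)e_A-\nu(|B|)e_B
\ge\nu(|N|)\Big(\rho\binom{|N|}2-e_A-e_B\Big)=\nu(|N|)\,w(N).
\]
By \eqref{eq:cheb}, $\nu(n)\ge H(n)/(n-1)$. By Lemma~\ref{lem:avg},
$\OPT\le2h(n)\,w(V)$. This proves the upper bound.

For the lower bound, divide $V$ into sets $A$ and $B$ of sizes
$\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Give weight $0$ to the pairs inside
a set, weight $1$ to one crossing pair $\{u,v\}$, and weight $\varepsilon>0$ to
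the other crossing pairs. Average-linkage merges $A$ with $B$ last. As
$\varepsilon\to0$, its value tends to $g(|A|,|B|)$, which is at most
$2H(n)/\lfloor n/2\rfloor$ by Lemma~\ref{lem:avg}. A tree that splits off $u$ at
the root has value at least $h(n)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ando and Tsukuba(2026)]{AT26}
K.~Ando and R.~Tsukuba.
\newblock Characterizing admissible objective functions for hierarchical clustering.
\newblock arXiv:2604.23628, 2026.

\bibitem[Baker(1994)]{Baker94}
B.~S. Baker.
\newblock Approximation algorithms for NP-complete problems on planar graphs.
\newblock \emph{Journal of the ACM}, 41(1):153--180, 1994.

\bibitem[Charikar and Chatziafratis(2017)]{CC17}
M.~Charikar and V.~Chatziafratis.
\newblock Approximate hierarchical clustering via sparsest cut and spreading metrics.
\newblock In \emph{SODA}, 2017. arXiv:1609.09548.

\bibitem[Charikar et~al.(2019)]{CCN19}
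M.~Charikar, V.~Chatziafratis, and R.~Niazadeh.
\newblock Hierarchical clustering better than average-linkage.
\newblock In \emph{SODA}, 2019. arXiv:1808.02227.

\bibitem[Cohen-Addad et~al.(2017)]{CKMM}
V.~Cohen-Addad, V.~Kanade, F.~Mallmann-Trenn, and C.~Mathieu.
\newblock Hierarchical clustering: Objective functions and algorithms.
\newblock arXiv:1704.02147, 2017. Journal version in \emph{Journal of the ACM}, 66(4), 2019.

\bibitem[Dasgupta(2016)]{Das16}
S.~Dasgupta.
\newblock A cost function for similarity-based hierarchical clustering.
\newblock In \emph{STOC}, 2016. arXiv:1510.05043.

\bibitem[H{\o}gemo et~al.(2021)]{HBBPT21}
S.~H{\o}gemo, B.~Bergougnoux, U.~Brandes, C.~Paul, and J.~A. Telle.
\newblock On Dasgupta's hierarchical clustering objective and its relation to other graph parameters.
\newblock arXiv:2105.12093, 2021.

\bibitem[Lee(2017)]{Lee17}
E.~Lee.
\newblock Partitioning a graph into small pieces with applications to path transversal.
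\newblock In \emph{SODA}, 2017.

\bibitem[Simon and Teng(1997)]{ST97}
H.~D. Simon and S.-H. Teng.
\newblock How good is recursive bisection?
\newblock \emph{SIAM Journal on Scientific Computing}, 18(5):1436--1445, 1997.

\end{thebibliography}

\end{document}
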